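# The extension complexity of consecutive ones patchings

Claude

*Autonomous unpublished manuscript*

**Abstract**
A patching of an $m\times n$ 0/1-matrix turns zeros into ones so that the result has the consecutive ones property. Pfetsch, Rinaldi, and Ventura optimize over patchings with two oracles: an enumeration of the $n!$ column orders for arbitrary costs, and a dynamic program over the $2^n$ column sets for nonnegative costs. We ask whether either can be replaced by a substantially smaller linear program, and show that in the worst case neither can. For $n^3\le m\le 2^{o(n)}$, the worst-case extension complexity is $n^{(1+o(1))n}$ for the patching polytope and $2^{(1+o(1))n}$ for its dominant. If instead $n$ is superpolynomial and subexponential in $m$, it is $m^{(2+o(1))m}$ for both. For square matrices, the worst case for the polytope is $2^{\Theta(n)}$. The bounds are unconditional. They concern the size of formulations, not running time.

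**Keywords** Consecutive ones property · Extended formulations · Dominant polyhedron · Local cuts · Dynamic programming

**Mathematics Subject Classification** Primary 90C57; Secondary 52B12 · 90C39

## 1 Introduction

A 0/1-matrix has the *consecutive ones property* (is *C1P*) if, in some order of its columns, the ones of every row form an interval. A *patching* of $M\in\{0,1\}^{m\times n}$ is a C1P matrix $X\ge M$. The *patching polytope* $P^+(M)$ is the convex hull of the patchings, and $D^+(M)=P^+(M)+\mathbb R_+^{m\times n}$ is its *dominant*. For $M=0$, the patching polytope is the C1P polytope $P_{\mathrm{C1}}^{m,n}$.

Oswald and Reinelt [11] and De Giovanni et al. [2] studied the facets of $P_{\mathrm{C1}}^{m,n}$. Oswald and Reinelt [12] also showed that one can optimize over it in polynomial time if $m$ or $n$ is fixed. Pfetsch, Rinaldi, and Ventura [14] introduced the two patching polyhedra into a branch-and-cut algorithm whose strength comes largely from *local cuts* [1]. Such cuts are found by calling an optimization oracle on a submatrix with few columns and all the rows.

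Two oracles are used in [14, Sect. 4.3.5]. The one for $P^+(M)$ runs through the $n!$ column orders. The one for $D^+(M)$ adapts a dynamic program of de la Banda and Stuckey [3] and visits only the $2^n$ column sets, but it needs nonnegative costs. This raises three questions. Is the factorial really the price of negative costs? Can the dynamic program be made smaller? Would a similar dynamic program work for submatrices with few rows?

We answer these questions in terms of the *extension complexity* $\operatorname{xc}(P)$, the least number of inequalities describing a polyhedron that has $P$ as an affine image. This measure covers all linear formulations with auxiliary variables, including those derived from dynamic programs as in Martin, Rardin, and Campbell [10].

Exponential lower bounds for this measure go back to the bound of Fiorini et al. [4] for the correlation polytope. Kaibel and Weltge [6] gave a short proof, and further developments are in [5, 17]. The closest result on orderings that we know is due to Maksimenko [9]. He realized the correlation polytope on $n$ bits as a face of the linear ordering polytope on $2n$ elements. We know of no earlier result on the extension complexity of C1P polyhedra.

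### 1.1 Main results

Let $\operatorname{xc}_P(m,n)$ and $\operatorname{xc}_D(m,n)$ be the maxima of $\operatorname{xc}(P^+(M))$ and $\operatorname{xc}(D^+(M))$ over all $M\in\{0,1\}^{m\times n}$. Every $P^+(M)$ is a face of the C1P polytope, so $\operatorname{xc}_P(m,n)=\operatorname{xc}(P_{\mathrm{C1}}^{m,n})$. Logarithms have base 2, and terms $o(1)$ may have either sign.

**Theorem 1**

(1) *If $n\to\infty$ and $n^2\le m\le 2^{o(n)}$, then $\log \operatorname{xc}_P(m,n)=(1+o(1))\,n\log n$.*

(2) *If $n\to\infty$ and $n^3\le m\le 2^{o(n)}$, then $\log \operatorname{xc}_D(m,n)=(1+o(1))\,n$.*

(3) *If $m\to\infty$ and $m^{\omega(1)}\le n\le 2^{o(m)}$, then both $\log \operatorname{xc}_P(m,n)$ and $\log \operatorname{xc}_D(m,n)$ are $(2+o(1))\,m\log m$.*

In these ranges, the leading terms of the exponent are as follows.

| | few columns | few rows |
|---|---|---|
| polytope | $n\log n$ | $2m\log m$ |
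| dominant | $n$ | $2m\log m$ |

Only one of the four cases is single-exponential, and it is the one served by the dynamic program of [14]. For the polytope, superexponential growth sets in as soon as one dimension polynomially exceeds the other.

**Theorem 2** *Let $\ell=\min\{m,n\}\to\infty$.*

(1) *If $\max\{m,n\}=O(\ell)$, then $\log\operatorname{xc}_P(m,n)=\Theta(\ell)$.*

(2) *If $\ell^{1+\gamma}\le\max\{m,n\}\le 2^{\ell}$ for a fixed $\gamma>0$, then $\log\operatorname{xc}_P(m,n)=\Theta(\ell\log\ell)$.*

The superexponential lower bounds store about $\log\ell$ bits in the position of a column or of the end of a row. This way of storing bits is familiar from conditional running time bounds, see Lokshtanov, Marx, and Saurabh [8] and Kim and Gonçalves [7]. The work here is to read all pairwise correlations of the stored data from the entries of a C1P matrix, while giving up only a vanishing fraction of the scarce rows or columns.

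### 1.2 Outline of the paper

Section 2 provides notation and two tools for lower bounds. In Sect. 3 we turn oracles into extended formulations, which gives all upper bounds. The lower bounds for the polytope are proved in Sect. 4 and those for the dominant in Sect. 5. Section 6 contains our conclusions.

## 2 Basic definitions and results

We write $[k]=\{1,\dots,k\}$. The symbol $\chi(\cdot)$ is 1 if its argument is true and 0 otherwise. The set of patchings of $M$ is $\mathcal P^+(M)$.

A column order *certifies* $X$ if the ones of every row of $X$ form an interval in that order. For an order $\pi$, let $X^\pi$ arise from $M$ by filling every zero that lies between two ones of its row. Then $X^\pi$ is a patching, and every patching certified by $\pi$ satisfies $X\ge X^\pi$.

Extension complexity does not increase when we pass to a face or to an affine image. If we append a zero row or column to $M$, the new polyhedra project onto the old ones. Hence $\operatorname{xc}_P$ and $\operatorname{xc}_D$ are nondecreasing in both arguments.

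We will describe faces by successive minimization.

**Lemma 1** *Let $\mathcal F_0=\mathcal P^+(M)$. For $t\in[r]$, let $\mathcal F_t$ be the set of minimizers of an affine function $\phi_t$ over $\mathcal F_{t-1}$. Let $\Lambda$ be an affine map and $P=\operatorname{conv}\Lambda(\mathcal F_r)$.*

(1) *We have $\operatorname{xc}(P)\le \operatorname{xc}(P^+(M))$.*

(2) *Assume that all $\phi_t$ have nonnegative coefficients, apart from their constant terms. Assume also that each entry on which $\Lambda$ depends has a positive coefficient in some $\phi_t$. Then $\operatorname{xc}(P)\le \operatorname{xc}(D^+(M))$.*

*Proof* For small $\varepsilon>0$, the minimizers of $\phi=\sum_t\varepsilon^t\phi_t$ over the finite set $\mathcal F_0$ form the set $\mathcal F_r$. Thus $\operatorname{conv}\mathcal F_r$ is a face of $P^+(M)$, which gives Claim (1).

In Claim (2), $\phi$ is minimized over $D^+(M)$ on the face $\operatorname{conv}\mathcal F_r+K$. Here $K$ is the cone generated by the unit matrices of the entries that have coefficient zero in $\phi$. The map $\Lambda$ does not depend on these entries, so it sends this face onto $P$. □

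The images $P$ will be correlation polytopes over a large alphabet. For $\mathcal X\subseteq[q]^N$, let
$$
\operatorname{COR}(\mathcal X)=\operatorname{conv}\Big\{\big(\chi(x_a=s)\,\chi(x_{a'}=t)\big)_{a,a'\in[N],\ s,t\in[q]}\ :\ x\in\mathcal X\Big\}.
$$

We use the following theorem of Yannakakis [16]. Let $P$ be a polytope with at least two points. Form a matrix by evaluating finitely many affine functions, each nonnegative on $P$, at finitely many points of $P$. Then the positive entries of this matrix can be covered by $\operatorname{xc}(P)$ submatrices that contain no zero.

The next lemma adapts the induction of Kaibel and Weltge [6] to a lopsided form of unique disjointness, cf. Pătraşcu [13]. Put $\kappa(q)=2\lceil\log q\rceil+1$.

**Lemma 2** *If $q\ge2$, $\mathcal X\subseteq[q]^N$, and $|\mathcal X|\ge2$, then $\operatorname{xc}(\operatorname{COR}(\mathcal X))\ge|\mathcal X|/\kappa(q)^N$.*

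*Proof* For a tuple $B=(B_1,\dots,B_N)$ of subsets of $[q]$ and $x\in[q]^N$, let $\nu(B,x)=\sum_a\chi(x_a\notin B_a)$. For fixed $B$, the nonnegative number $(\nu(B,x)-1)^2$ is an affine function of the point of $\operatorname{COR}(\mathcal X)$ given by $x$.

Call $(B,x)$ *good* if $\nu(B,x)=0$. Call a set $\mathcal R$ of good pairs *admissible* if $\nu(B,x')\ne1$ for all $(B,x),(B',x')\in\mathcal R$. By Yannakakis' theorem, the $|\mathcal X|\,2^{(q-1)N}$ good pairs with $x\in\mathcal X$ are covered by $\operatorname{xc}(\operatorname{COR}(\mathcal X))$ admissible sets. Let $\alpha(N)$ be the largest size of an admissible set, with $\alpha(0)=1$. It suffices to show that $\alpha(N)\le2^{q-1}\kappa(q)\,\alpha(N-1)$.

Write the pairs of an admissible set $\mathcal R$ as $(\rho;S,s)$, where $S=B_N$, $s=x_N$, and $\rho$ is the good pair formed by the other coordinates. Let $\mathcal S_\rho$ and $T_\rho$ collect the sets $S$ and the elements $s$ that occur with $\rho$. If $S\in\mathcal S_\rho$ and $s\in T_\rho$, then $s\in S$, since otherwise two pairs of $\mathcal R$ would give $\nu=1$. Hence $|\mathcal S_\rho|\le2^{q-|T_\rho|}$. With $\tau=\lceil\log q\rceil$, the cases $|T_\rho|\le\tau$ and $|T_\rho|>\tau$ together give
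$$
|\mathcal S_\rho|\,|T_\rho|\le\tau\,|\mathcal S_\rho|+2^{q-\tau-1}\,|T_\rho| .
$$

For fixed $S$, the set $\{\rho:S\in\mathcal S_\rho\}$ is admissible, because the last coordinate contributes nothing to $\nu$ between two pairs with the same $S$. The same holds for $\{\rho:s\in T_\rho\}$ with fixed $s$. Summing over $\rho$, we obtain
$$
|\mathcal R|\le\big(\tau2^q+q\,2^{q-\tau-1}\big)\,\alpha(N-1)\le2^{q-1}(2\tau+1)\,\alpha(N-1).\qquad\square
$$

## 3 Optimization oracles as extended formulations

A *path oracle* for $M$ is an acyclic digraph with a source, a sink, and a matrix $A_e\in\mathbb R^{m\times n}$ on each arc $e$. We require that, for the arc lengths $\langle C,A_e\rangle$, a shortest source–sink path has length $\min\{\langle C,X\rangle:X\in\mathcal P^+(M)\}$. The oracle is *general* if this holds for all $C$, and *nonnegative* if it holds for all $C\ge0$. Its *size* is its number of arcs.

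The following observation is standard, see [10].

**Lemma 3** *A general path oracle of size $s$ gives $\operatorname{xc}(P^+(M))\le s$. A nonnegative one gives $\operatorname{xc}(D^+(M))\le s+mn$.*

*Proof* The unit source–sink flows $z$ form a polytope described by equations and $s$ inequalities, and its vertices are the paths. Let $P$ be its image under $z\mapsto\sum_ez_eA_e$. In the first case, every linear function has the same minimum over $P$ and $P^+(M)$, so the two are equal. In the second case, this holds for all $C\ge0$, so $P+\mathbb R_+^{m\times n}=D^+(M)$. □

Parts (1) and (4) of the next result are the oracles of [14]. Part (2) enumerates on the side of the rows, as for a fixed number of rows in [12].

**Proposition 1** *Every $M\in\{0,1\}^{m\times n}$ has*

(1) *a general path oracle of size at most $n!\,m\,(n+1)^2$;*

(2) *a general path oracle of size at most $(2m)!\,(2m+1)\,n$;*

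(3) *a general path oracle of size at most $(m+n)\,2^n\,3^m$;*

(4) *a nonnegative path oracle of size $n\,2^{n-1}$.*

*Proof* In (1)–(3), the sums of the labels along the paths will be exactly the patchings. We omit every arc that chooses a row or column not dominating the corresponding row or column of $M$.

(1) For each column order, join source and sink by a chain of $m$ bundles of parallel arcs. The $i$th bundle chooses a possibly empty interval as row $i$.

(2) Give each row two endpoints. An order of the $2m$ endpoints has $2m+1$ gaps. Each gap defines a column, with ones in the rows that have an endpoint on either side of it. For each such order, use a chain of $n$ bundles, the $j$th of which chooses a gap for column $j$. Sorting the columns by their gaps certifies the resulting matrix, and every C1P matrix arises in this way.

(3) A node records the set of columns placed so far and, for each row, whether it is waiting, open, or closed. An arc opens a waiting row, closes an open row, or places a new column with ones in the open rows. At the source, no column is placed and all rows wait. At the sink, all columns are placed and all rows are closed.

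(4) The nodes are the sets $S\subseteq[n]$. The arc from $S$ to $S\cup\{j\}$ chooses column $j$. It has a one in row $i$ if $M(i,j)=1$, or if row $i$ of $M$ has ones both in $S$ and outside $S\cup\{j\}$. The paths give the matrices $X^\pi$, and one of these is optimal whenever $C\ge0$. □

Every general oracle is also nonnegative. Lemma 3 and Proposition 1 therefore prove all upper bounds in Theorems 1 and 2.

## 4 Lower bounds for the patching polytope

### 4.1 Frames

We first set up a scale on which the positions of columns can be read. A *frame* of length $p$ in $M$ consists of columns $f_0,\dots,f_p$ and rows $e_0,\dots,e_{p+1}$ such that:

- for $s\in[p]$, row $e_s$ has ones exactly in $f_{s-1}$ and $f_s$;
- row $e_0$ has ones in all columns of $M$ except $f_0$;
- row $e_{p+1}$ has ones in all columns of $M$ except $f_p$.

*Slot* $s$ is the space between $f_{s-1}$ and $f_s$. Each non-frame column $j$ is given a nonempty set $A_j\subseteq[p]$ of *allowed* slots. An order is *proper* if it lists the frame columns as $f_0,\dots,f_p$ and puts every other column into an allowed slot.

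A patching is *framed* if it is certified by a proper order $\pi$ and agrees with $X^\pi$ in the frame rows. In this case,
$$
X(e_s,j)=\chi(j\text{ lies in slot }s)\qquad\text{for all }s\in[p]\text{ and all non-frame columns }j. \tag{1}
$$

**Lemma 4** *The set of framed patchings arises from $\mathcal P^+(M)$ by successively minimizing linear functions with nonnegative coefficients.*

*Proof* First minimize the sum of the entries in which frame rows meet frame columns. The minimizers are the patchings that agree with $M$ in these entries, since $X^\pi$ does so for every proper $\pi$.

Let $\pi$ certify such a patching. Rows $e_0$ and $e_{p+1}$ force $f_0$ and $f_p$ to the two ends, and we may assume that $f_0$ is first. No frame column lies between $f_{s-1}$ and $f_s$, so the frame columns appear in their natural order. Every other column $j$ lies in some slot $s$, and then $X(e_s,j)=1$.

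Next minimize $\sum_j\sum_{s\in[p]}X(e_s,j)$, where $j$ ranges over the non-frame columns. This enforces (1). Finally, minimize $\sum_j\sum_{s\in[p]\setminus A_j}X(e_s,j)$. □

### 4.2 Projection onto correlation polytopes

Let $\operatorname{EQ}(N_1,N_2,r)$ be the convex hull of the vectors with coordinates
$$
\chi(x_a=s),\qquad\chi(y_i=s),\qquad\chi(x_a=y_i)\qquad(a\in[N_1],\ i\in[N_2],\ s\in[r]),
$$
where $x\in[r]^{N_1}$ and $y\in[r]^{N_2}$. Exchanging $N_1$ and $N_2$ gives an isomorphic polytope.

**Lemma 5** *We have $\operatorname{xc}(\operatorname{EQ}(N_1,N_2,r))\le\operatorname{xc}_P(N_2+3r,\,N_1+3r)$.*

*Proof* Take a frame of length $3r-2$. For $s\in[r]$, call slot $3s-2$ the *cell* $s$. For $s\in[r-1]$, call column $f_{3s-1}$ a *wall*. Add $N_1$ columns whose allowed slots are the cells, and add $N_2$ zero rows. In a framed patching, let $x_a$ be the cell containing the added column $a$.

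Minimize the sum of the entries of the added rows in the walls, which makes these entries zero. Each added row then has at most two ones in frame columns. Maximize the total number of such ones. Now each added row $i$ contains the two frame columns bounding one cell $y_i$, and no other frame column.

All added columns lie in cells, so row $i$ contains exactly those in cell $y_i$. Therefore
$$
X(e_{3s-2},a)=\chi(x_a=s),\qquad X(i,f_{3s-2})=\chi(y_i=s),\qquad X(i,a)=\chi(x_a=y_i).
$$
Every pair $(x,y)$ occurs. The claim follows from Lemmas 4 and 1. □

Equality tests alone do not reveal how different values are correlated. We obtain these correlations by forcing each $y_i$ to copy some $x_a$ conditionally.

**Theorem 3** *Let $N,k\ge1$, $b\ge2$, and $q=b^k$. If*
$$
\min\{m,n\}\ge N+3(q+1)\qquad\text{and}\qquad\max\{m,n\}\ge Nkbq+3(q+1),
$$
*then $\operatorname{xc}_P(m,n)\ge(b/\kappa(b))^{kN}$.*

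*Proof* We show that $\operatorname{COR}([b]^{kN})$ is an affine image of a face of $\operatorname{EQ}(N,N_2,q+1)$ for some $N_2\le Nkbq$. The claim then follows from Lemmas 2 and 5 and the symmetry of $\operatorname{EQ}$.

Identify the $q+1$ values with $[b]^k\cup\{*\}$. For $l\in[k]$ and $\delta\in[b]$, let $U_{l,\delta}\subseteq[b]^k$ be the set of values whose $l$th digit is $\delta$. Use one variable $y_i$ for every tuple $i=(a,l,\delta,t)$ with $a\in[N]$ and $t\notin U_{l,\delta}$, where $t=*$ is permitted. There are at most $Nkbq$ such tuples. Writing $U=U_{l,\delta}$, we pass to a face in three steps, each carried out for all $i$.

1. By setting coordinates to zero, require $x_a\ne*$ and $y_i\in U\cup\{t\}$.
2. Now $\chi(x_a=y_i)\le\chi(x_a\in U\cup\{t\})$ is valid. Require equality, so that $y_i=x_a$ whenever $x_a\in U\cup\{t\}$.
3. Now $\chi(y_i\in U)\ge\chi(x_a\in U)$ is valid. Require equality, so that $y_i=t$ whenever $x_a\notin U$.

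The vertices of this face correspond to arbitrary $x\in([b]^k)^N$, with $y_i=x_a$ if $x_a\in U$ and $y_i=t$ otherwise. For every $a'\in[N]$, they satisfy
$$
\chi(x_{a'}=y_i)=\chi(x_a\in U)\,\chi(x_{a'}=x_a)+\chi(x_a\notin U)\,\chi(x_{a'}=t). \tag{2}
$$
The last term vanishes for $t=*$. Hence, for $t\in[b]^k\setminus U$, it is the difference of two coordinates. Subtracting it from the coordinate $\chi(x_{a'}=t)$ shows that
$$
\chi(x_a\in U_{l,\delta})\,\chi(x_{a'}=t) \tag{3}
$$
is a linear function of the coordinates whenever $t\in[b]^k\setminus U_{l,\delta}$.

For fixed $a,a',l,t$, the products (3) sum over $\delta$ to $\chi(x_{a'}=t)$, and only one $\delta$ has $t\in U_{l,\delta}$. So (3) is linear in this remaining case as well. Summing (3) over $t\in U_{l',\delta'}$ gives the product of any two digit indicators. These products are the coordinates of $\operatorname{COR}([b]^{kN})$. □

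*Proof of Theorem 2 and of Theorem 1(1)* Only the lower bounds remain. For Theorem 2(1), apply Theorem 3 with $b=16$, $k=1$, and $N=\lfloor(\ell-51)/256\rfloor$. This gives $\operatorname{xc}_P(m,n)\ge(16/9)^N$.

Now let $\max\{m,n\}\ge\ell^{1+\gamma}$, where we may assume $\gamma\le1$. Put $b=\lceil\log\ell\rceil$, and let $k$ be the largest integer with $b^{k+3}\le\ell^\gamma$. For large $\ell$, we have $1\le k\le b$ and $\ell^\gamma/b^4\le q\le\ell^\gamma/b^3$. Put $N=\ell-3(q+1)$, so that $N=(1-o(1))\ell$. Since $Nkbq\le\ell^{1+\gamma}/b$, Theorem 3 applies and yields
$$
\log\operatorname{xc}_P(m,n)\ge N\log q\,\Big(1-\frac{\log\kappa(b)}{\log b}\Big)=(\gamma-o(1))\,\ell\log\ell .
$$
This proves Theorem 2(2). The case $\gamma=1$ proves Theorem 1(1). □

## 5 The dominant polyhedron

The proof of Lemma 5 maximizes a sum of entries, which is not possible over the dominant. From now on, every function that we minimize has nonnegative coefficients.

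### 5.1 Few columns

Here each column stores about one bit, namely the side of a distinguished column on which it lies.

**Theorem 4** *If $n\to\infty$ and $m\ge n^3$, then $\log\operatorname{xc}_D(m,n)\ge n-O(n\log\log n/\log n)$.*

*Proof* Let $b=2\lfloor\frac14\log n\rfloor$, $N=\lfloor(n-2)/b\rfloor$, and $q=\binom b{b/2}$. The columns of $M$ are two special columns $z$ and $o$, together with groups $G_1,\dots,G_N$ of $b$ columns each. We identify a row with its set of ones. The rows are:

- $\{v,z\}$, for every column $v$ in a group;
- $R\cup R'\cup\{o\}$, for all $a<a'$ and all $R\subseteq G_a$, $R'\subseteq G_{a'}$ with $|R|=|R'|=b/2$.

Since $q^2\le4^b\le n$, there are at most $n^3$ rows.

Fix a patching $X$ and a certifying order. Let $L_a$ be the set of columns of $G_a$ that lie on the same side of $z$ as $o$. If two columns lie on the same side of $z$, one of them lies between the other and $z$. Therefore
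$$
\phi_1(X):=\sum_a\ \sum_{\substack{v,v'\in G_a\\ v\ne v'}}X(\{v,z\},v')\ \ge\ \sum_a\left(\binom{|L_a|}2+\binom{b-|L_a|}2\right)\ \ge\ 2N\binom{b/2}2 .
$$
The first inequality is tight for every $X^\pi$. The second is tight exactly if all $L_a$ have size $b/2$. Hence the minimizers of $\phi_1$ have this property, and so they satisfy
$$
X(R\cup R'\cup\{o\},z)\ \ge\ 1-\chi(L_a=R)\,\chi(L_{a'}=R'). \tag{4}
$$

Let $\phi_2$ be the sum of the left-hand sides of (4). The right-hand sides sum to the constant $\binom N2(q^2-1)$. For every choice of the sets $L_a$ of size $b/2$, a corresponding matrix $X^\pi$ minimizes $\phi_1$ and makes all inequalities (4) tight. Thus minimizing $\phi_2$ enforces equality in (4) and leaves the sets $L_a$ free.

The entries in (4) now give all products $\chi(L_a=R)\,\chi(L_{a'}=R')$ with $a\ne a'$. Summation gives the indicators $\chi(L_a=R)$, and with them the products for $a=a'$. By Lemmas 1(2) and 2,
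$$
\operatorname{xc}(D^+(M))\ge\operatorname{xc}(\operatorname{COR}([q]^N))\ge\Big(\frac{2^b}{(b+1)(2b+1)}\Big)^N .
$$
The logarithm of the right-hand side is $Nb-O(N\log b)$, which proves the claim. □

This completes the proof of Theorem 1(2).

### 5.2 Few rows

To reach the exponent $2m\log m$, almost every row must store about $\log m$ bits at each of its two ends. We divide the rows into $h$ classes. An additional column will be able to test one row end from each class. In order to correlate two ends of the same class, we use a code that recovers one of them from the other classes.

Fix integers $g\ge1$, $h\ge4$, and $q\ge2$, and take a frame of length $2h(q+1)$. Its middle column splits the slots into two sides $\sigma\in\{-,+\}$. Number the slots on each side from the middle outwards. For $k\in[h]$ and $y\in[q+1]$, let $\operatorname{sl}(\sigma,k,y)$ be the slot with number $(k-1)(q+1)+y$ on side $\sigma$.

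Let $W=[g]\times\{-,+\}$. For $w=(i,\sigma)\in W$ and $k\in[h]$, add an *end column* $u_{w,k}$. Its allowed slots are $\operatorname{sl}(\sigma,k,y)$ for $2\le y\le q+1$. If it lies in such a slot, we put $x_{w,k}=y-1\in[q]$. For $i\in[g]$ and $k\in[h]$, add a row $(i,k)$ with ones exactly in $u_{(i,-),k}$ and $u_{(i,+),k}$. By (1), a framed patching $X$ determines the vector $x=x(X)$.

A *monomial* is a function
$$
\mu(x)=\prod_{k\in K}\chi(x_{w_k,k}\ge y_k),
$$
where $\varnothing\ne K\subseteq[h]$, $w_k=(i_k,\sigma_k)\in W$, and $y_k\in[q]$. For each monomial $\mu$ in a list to be specified below, add a *test column* $j_\mu$. It has ones only in the first and the last frame row. Its allowed slots are $s_k=\operatorname{sl}(\sigma_k,k,y_k)$ for $k\in K$. Define
$$
T_\mu(X)=\sum_{k\in K}X\big((i_k,k),j_\mu\big)+\sum_{k\in K}|K\cap[k]|\;X(e_{s_k},j_\mu)-|K| .
$$

**Lemma 6**

(1) *Every framed patching satisfies $T_\mu(X)\ge\mu(x(X))$ for all listed $\mu$.*

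(2) *For every $x\in[q]^{W\times[h]}$, there is a framed patching $X$ with $x(X)=x$ and $T_\mu(X)=\mu(x)$ for all listed $\mu$.*

*Proof* Suppose that $j_\mu$ lies in slot $s_k$. For every $k'\in K$ with $k'>k$, it lies between the two end columns of row $(i_{k'},k')$. If $x_{w_k,k}\ge y_k$, it also lies between those of row $(i_k,k)$. The second sum in $T_\mu$ equals $|K\cap[k]|$. Consequently,
$$
T_\mu(X)\ge\chi(x_{w_k,k}\ge y_k)\ge\mu(x). \tag{5}
$$
This proves Claim (1).

For Claim (2), place the end columns according to $x$. Place each $j_\mu$ in a slot $s_k$ whose factor in $\mu(x)$ is smallest. Within each slot, put the test columns farther from the middle than the end columns. Let $\pi$ be the resulting proper order. In $X^\pi$, column $j_\mu$ has a zero in row $(i_{k'},k')$ for all $k'\in K$ with $k'<k$. It also has a zero in row $(i_k,k)$ if $x_{w_k,k}<y_k$. Thus both inequalities in (5) are tight. □

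**Theorem 5** *Let $h\ge4$ be fixed. If $m\to\infty$ and $n\ge m^{h+3}$, then both $\log\operatorname{xc}_D(m,n)$ and $\log\operatorname{xc}_P(m,n)$ are at least $(2-6/h-o(1))\,m\log m$.*

*Proof* Put $q=\lfloor m/\log m\rfloor$ and $g=\lfloor(m-2h(q+1)-2)/h\rfloor$. The construction then has at most $m$ rows, and $g=(1-o(1))\,m/h$.

For $y\in[q]^h$, the sum $\sum_kk^dy_k$ is a positive integer of value at most $h^{d+1}q$. By the pigeonhole principle, there are integers $c_0,c_1,c_2$ such that
$$
\mathcal Y=\Big\{y\in[q]^h:\ \sum_{k=1}^hk^dy_k=c_d\ \text{ for }d=0,1,2\Big\}
$$
has at least $q^{h-3}/h^6$ elements. This code has the following property:
$$
y,y'\in\mathcal Y,\quad k\in[h],\quad y'_l\ge y_l\ \text{ for all }l\ne k\qquad\Longrightarrow\qquad y'=y. \tag{6}
$$
Indeed, the three equations imply $\sum_l(l-k)^2(y'_l-y_l)=0$. Hence $y'_l=y_l$ for $l\ne k$, and the equation for $d=0$ gives $y'_k=y_k$.

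We list two families of monomials. The first consists of
$$
\chi(x_{w,k}\ge t)\,\chi(x_{w,k'}\ge t')\qquad(w\in W,\ k<k',\ t,t'\in[q]).
$$
The second consists of
$$
\mu_{w,w',k,y,t}(x)=\chi(x_{w',k}\ge t)\prod_{l\ne k}\chi(x_{w,l}\ge y_l)\qquad(w,w'\in W,\ k\in[h],\ y\in\mathcal Y,\ t\in[q]).
$$
There are at most $gh^2q^2+4g^2hq^{h+1}$ monomials in total. For large $m$, the matrix $M$ therefore has at most $m^{h+3}$ columns.

Suppose that $\psi(x)$ is a positive combination of some listed monomials, plus arbitrary functions of single variables $x_{w,k}$. Define an affine function $\hat\psi(X)$ by replacing each $\mu$ by $T_\mu$ and expressing the functions of single variables through (1). The entries in (1) sum to 1 for each end column. After a shift of the constant term, we may thus assume that $\hat\psi$ has nonnegative coefficients. By Lemma 6(1), framed patchings satisfy $\hat\psi(X)\ge\psi(x(X))$. Equality holds exactly if $T_\mu(X)=\mu(x(X))$ for all monomials occurring in $\psi$.

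We first apply this to
$$
\psi_1(x)=\sum_{w\in W}\sum_{d=0}^2\Big(\sum_kk^dx_{w,k}-c_d\Big)^2 .
$$
The mixed terms $x_{w,k}\,x_{w,k'}$ have positive coefficients, and each is a sum of monomials of the first family. So $\psi_1$ has the required form. By Lemma 6(2), the minimum of $\hat\psi_1$ over the framed patchings is 0. Every minimizer has $x_w:=(x_{w,k})_{k\in[h]}\in\mathcal Y$ for all $w$.

On $\mathcal Y^W$, property (6) gives
$$
\mu_{w,w',k,y,t}(x)=\chi(x_{w',k}\ge t)\,\chi(x_w=y). \tag{7}
$$
Hence the function
$$
\psi_2(x)=\sum_{w,w',k,t}\Big(\sum_{y\in\mathcal Y}\mu_{w,w',k,y,t}(x)-\chi(x_{w',k}\ge t)\Big)
$$
vanishes on $\mathcal Y^W$. Now minimize $\hat\psi_2$ over the minimizers of $\hat\psi_1$. By Lemma 6(2), the minimum is again 0, and every $x\in\mathcal Y^W$ occurs among the minimizers. All minimizers satisfy $T_\mu(X)=\mu(x(X))$ for the second family.

By (7), with the convention $\mu_{w,w',k,y,q+1}=0$, we have
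$$
\chi(x_{w,l}=s)\,\chi(x_{w',k}=t)=\sum_{y\in\mathcal Y:\ y_l=s}\big(\mu_{w,w',k,y,t}(x)-\mu_{w,w',k,y,t+1}(x)\big).
$$
Replacing each $\mu$ on the right by $T_\mu$ defines an affine map $\Lambda$. The images of the minimizers under $\Lambda$ have convex hull $\operatorname{COR}(\mathcal Y^W)$. Every entry on which $\Lambda$ depends has a positive coefficient in $\hat\psi_2$.

Lemmas 4, 1, and 2 now bound the extension complexity of both $D^+(M)$ and $P^+(M)$ from below by $|\mathcal Y|^{2g}/\kappa(q)^{2gh}$. The logarithm of this number is at least
$$
2g\big((h-3)\log q-6\log h-h\log\kappa(q)\big)=(2-6/h-o(1))\,m\log m.\qquad\square
$$

If $n\ge m^{\omega(1)}$, then Theorem 5 applies for every fixed $h$. This proves Theorem 1(3). Together with Lemma 3 and Proposition 1, we obtain the answer to the questions of Sect. 1.

**Corollary 1** *In the respective ranges of Theorem 1, the smallest path oracle for a worst-case matrix has size*

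(1) *$n^{(1+o(1))n}$ for few columns and arbitrary costs;*

(2) *$2^{(1+o(1))n}$ for few columns and nonnegative costs;*

(3) *$m^{(2+o(1))m}$ for few rows, for arbitrary as well as for nonnegative costs.*

*Remark 1* Corollary 1 does not bound the running time of arbitrary algorithms. The distinction is a real one for ordering problems. Tan [15] recently solved Pathwidth and Interval Completion, which are classically treated by dynamic programs over subsets, in time $2^{o(n)}$.

## 6 Conclusions

We determined the leading term of the exponent of the worst-case extension complexity of the patching polytope and of its dominant, both for few columns and for few rows, when the other dimension lies in the ranges of Theorem 1. Viewed as linear formulations, both oracles of [14] are optimal in this sense. Nonnegative costs reduce $n!$ to $2^n$ when there are few columns. When there are few rows, they leave the leading term unchanged.

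Two gaps remain. If $m/n\to\infty$ and $m=n^{1+o(1)}$, or if the same holds with $m$ and $n$ exchanged, our bounds do not determine the order of $\log\operatorname{xc}_P(m,n)$. Proposition 1 suggests that it is $\min\{m+n,\ m\log m,\ n\log n\}$. Moreover, we do not know whether the constant 2 in Theorem 1(3) is already attained when $n$ is a fixed polynomial in $m$.

## References

1. Applegate, D., Bixby, R., Chvátal, V., Cook, W.: The Traveling Salesman Problem: A Computational Study. Princeton University Press, Princeton (2006)
2. De Giovanni, L., Brentegani, L., Festa, M.: New facets for the consecutive ones polytope. Tech. rep., Optimization Online (2018)
3. de la Banda, M.G., Stuckey, P.J.: Dynamic programming to minimize the maximum number of open stacks. INFORMS J. Comput. **19**(4), 607–617 (2007)
4. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM **62**(2), 17 (2015)
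5. Göös, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. SIAM J. Comput. **47**(1), 241–269 (2018)
6. Kaibel, V., Weltge, S.: A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete Comput. Geom. **53**, 397–401 (2015)
7. Kim, E.J., Gonçalves, D.: On exact algorithms for the permutation CSP. Theor. Comput. Sci. **511**, 109–116 (2013)
8. Lokshtanov, D., Marx, D., Saurabh, S.: Slightly superexponential parameterized problems. SIAM J. Comput. **47**(3), 675–702 (2018)
9. Maksimenko, A.N.: Boolean quadric polytopes are faces of linear ordering polytopes. arXiv:1704.06170 (2017)
10. Martin, R.K., Rardin, R.L., Campbell, B.A.: Polyhedral characterization of discrete dynamic programming. Oper. Res. **38**(1), 127–138 (1990)
11. Oswald, M., Reinelt, G.: Constructing new facets of the consecutive ones polytope. In: Combinatorial Optimization—Eureka, You Shrink!, LNCS, vol. 2570, pp. 147–157. Springer, Berlin (2003)
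12. Oswald, M., Reinelt, G.: The weighted consecutive ones problem for a fixed number of rows or columns. Oper. Res. Lett. **31**, 350–356 (2003)
13. Pătraşcu, M.: Unifying the landscape of cell-probe lower bounds. SIAM J. Comput. **40**(3), 827–847 (2011)
14. Pfetsch, M.E., Rinaldi, G., Ventura, P.: Optimal patchings for consecutive ones matrices. Math. Program. Comput. **14**, 43–84 (2022)
15. Tan, J.: Subexponential algorithms for vertex-ordering problems. arXiv:2612.48266
16. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**(3), 441–466 (1991)
17. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578 (2026)
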